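\documentclass[11pt, conference, onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cav}{cav}

\begin{document}

\title{Graceful Codes for Bayesian Games\\ with an Opponent Who Secretly Pays to Watch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper who knows the i.i.d. states of a repeated zero-sum game sends a private, rate-limited message to one player. The opponent sees past states but not future ones, and he decides, secretly and adaptively, which readings of the player's actions to buy. The player never sees the opponent's moves, and his own randomization is memoryless.

We construct a layered code that adjusts to the opponent's effort without any feedback. Its guarantee $G(R)$ is a single-letter optimization over a martingale of beliefs. For every finite game and every finite set of additively priced sensors, the max-min value at rate $R>0$ lies between $G(R)$ and $G(eR)$. When there is no state and the message is the player's only randomness, $G(R)$ is the exact value in two cases: games where the player has two actions and there is one sensor, and guessing games with one perfect sensor. In matching pennies with a positive price and a small rate, no finite number of layers attains $G(R)$.
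\end{abstract}

\section{Introduction}

A player of repeated matching pennies needs one random bit per iteration to stay unpredictable. With fewer bits, an opponent who watches every move eventually profits, by an amount that is known exactly \cite{Neyman2000}, \cite{Gossner2002}. Watching is seldom free, however. If each look has a price, the player does not have to make learning impossible. He only has to make it unprofitable. This is difficult when he cannot tell how closely he is being watched.

The question is especially natural in the Bayesian games of Cuff \cite{Cuff2009}. There a helper describes the whole state sequence to Player A before play begins, at $R$ bits per iteration, and Player B infers the message from the play. The message is fixed before Player B has done anything. Cuff observed that a random codebook stays hidden for part of the block and is then decoded all at once. He proposed a second layer to soften this collapse, and asked whether there is a smooth way to follow the opponent's growing knowledge.

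Exact tradeoffs are known when the opponent listens through a fixed channel. Schieler and Cuff \cite{Schieler2014} treat a public message and a secret key. Gossner and Tomala \cite{Gossner2007} and Valizadeh and Gohari \cite{Valizadeh2019} treat a team whose secret correlation comes from imperfect monitoring. These solutions balance a supply of secret bits against a leak that is known in advance. Tahmasbi, Bloch, and Yener \cite{Tahmasbi2020} allow an eavesdropper to influence his own channel, in a wiretap problem where the legitimate parties learn his actions and adapt.

In this work the opponent controls the leak and nobody can react. At each iteration Player B buys any subset of a finite set of sensors, paying the sum of their prices. His choice may depend on everything he has learned, and the sensors need not be comparable. He sees past states but not future ones. Player A never sees Player B's moves and, as in the schemes of \cite{Cuff2009}, draws each action with fresh randomness. For the max-min value $P^*(R)$ of any such finite game we prove
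\[
G(R)\le P^*(R)\le G(eR),\qquad R>0,
\]
where $G$ is the single-letter expression (\ref{eq G}). This determines the rate needed for any payoff to within the factor $e=2.718\ldots$, whatever the alphabets, sensors, and prices. The lower bound comes from a code with the smooth behavior that Cuff asked about. We also find the exact value for two families of games that have no state, no private randomness, and a single sensor. We do not know whether the factor $e$ can be removed in general.

\section{Example - Guessing Game}
\label{section example}

Player A hides in one of $d$ places and Player B searches one of them. Player A scores 1 if he is not found. Player B learns where Player A hid only if he pays a price $c$ for that iteration, and the price is added to Player A's score. There is no state, and all of Player A's randomness comes from the helper. Logarithms are in base 2.

The best conceivable payoff is $1-1/d$. Table \ref{table guessing} shows what it costs. If looks are free, every action must be uniform given the past, which takes $\log d$ bits per iteration. Suppose instead that $c>0$ and that the message selects one of $2^{nR}$ randomly drawn sequences of length $n$. Player B buys about $nR/\log d$ looks, identifies the sequence, and never misses or pays again. For large $d$ this is profitable unless $R$ is at least about $(\log d)/(1+c)$.

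\begin{table}[h]
\caption{Rate for payoff $1-1/d$ in the guessing game}
\label{table guessing}
\begin{center}
\begin{tabular}{l|c}
& Rate \\
\hline\hline
Looks are free & $\log d$ \\
Price $c$, one random codebook, large $d$ & at least about $(\log d)/(1+c)$ \\
Price $c$, optimal code (Section \ref{section exact}) & at most $1/c$
\end{tabular}
\end{center}
\end{table}

The last line does not depend on $d$. A good code lets a cheap effort narrow the hiding place to a long list. Knowing the list is nearly worthless, but it makes every further look less informative, so the next improvement costs more.

\section{Shortcomings of a Fixed Secrecy Budget}
\label{section model}

We now describe the general problem. All alphabets are finite. The states $S_1,\ldots,S_n$ are i.i.d. according to $p_S$, the payoff is $\Pi(a,b,s)$, and $\|\Pi\|$ is its largest absolute value. At iteration $t$ a memoryless channel with input $(S_t,A_t)$ produces a vector $Y_t$ with one reading for each sensor. Each sensor has a nonnegative price. For a set $E$ of sensors, $c(E)$ is the sum of their prices, and $O_t(E)$ consists of $S_t$ and their readings.

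A code of rate $R$ has a randomized encoder that maps $S^n$ to a message $M$ with at most $2^{nR}$ values. Player A draws $A_t$, with fresh randomness, from a mixed action $x_t(M,S^{t-1})$ that belongs to a given nonempty set $\mathcal{X}$. In \cite{Cuff2009} the set $\mathcal{X}$ contains all mixed actions. Restricting it to pure actions models a player with no randomness of his own.

Player B knows the code. He chooses his move $B_t$ and his sensors $E_t$ as functions of $O_1(E_1),\ldots,O_{t-1}(E_{t-1})$, so as to minimize
\[
\E\,\frac1n\sum_{t=1}^n\big[\Pi(A_t,B_t,S_t)+c(E_t)\big].
\]
Randomizing does not help him. A move that depends on the current state can be modeled by letting $b$ be a map from states to moves. We call the minimum the value of the code, and $P^*(R)$ is its supremum over all $n$ and all codes of rate $R$.

Against a fixed channel, one concedes a coarse description $V$ of the play and spends the secret bits on hiding the rest \cite{Schieler2014}, \cite{Gossner2007}. Here no single $V$ need be right. A generous concession helps an opponent who buys nothing. A small one leaves so much uncertainty that a few looks reveal the message. Several layers, as proposed in \cite{Cuff2009}, can serve several kinds of opponent, but that scheme divides the rate among the layers. We want each layer to be protected by the whole rate, even against an opponent who looks in bursts or only at the most informative iterations.

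\section{Feedback not Necessary}
\label{section code}

We read the message as a stream that advances by $R$ bits per iteration. Every layer is a random function of this one stream. The finest layer depends on the stream up to the present, and coarser layers depend on it with longer and longer delays. An opponent who learns less than $R$ bits per iteration falls behind. He then loses the fine layers, which makes his looks more informative. An opponent who learns faster catches up, and his looks become less informative. His own backlog decides how many layers he holds.

Some notation is needed to state what this achieves. A \emph{description} is a finite random variable $U$ such that $S-U-A$ is a Markov chain, $S\sim p_S$, and $p_{A|U=u}\in\mathcal{X}$ for all $u$. For a belief $\rho$ about $U$ and a number $\lambda\ge0$, define
\begin{equation}
\label{eq f}
f_\lambda(\rho)\triangleq\min_b\E_\rho\,\Pi(A,b,S)+\min_E\big[c(E)-\lambda I_\rho(U;O(E))\big].
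\end{equation}
The subscript $\rho$ means that $U\sim\rho$, with the channels out of $U$ unchanged. This is the best outcome of one iteration for an opponent who values information at $\lambda$ per bit. For a function $V$ of $U$, let
\[
F_\lambda(V)\triangleq\E\, f_\lambda\big(p_{U|V}(\cdot|V)\big).
\]

A \emph{layering} is a family $(V_\lambda)_{\lambda\ge0}$ of functions of $U$ with two properties. It is constant on each of finitely many intervals that partition $[0,\infty)$, and $V_\lambda$ is a function of $V_{\lambda'}$ whenever $\lambda\le\lambda'$. The beliefs $p_{U|V_\lambda}$ form a martingale in $\lambda$. Conversely, any finite martingale of beliefs with mean $p_U$ arises this way once its path is adjoined to $U$. Set
\begin{equation}
\label{eq G}
G(R)\triangleq\sup_{U:\,I(U;S)\le R}\ \ \sup_{(V_\lambda)}\ \ \inf_{\lambda\ge0}\ \big[\lambda R+F_\lambda(V_\lambda)\big].
\end{equation}
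We call the infimum the \emph{guarantee} of the layering. It is at most $\|\Pi\|$.

Since $f_\lambda$ is nonincreasing in $\lambda$, replacing $V_\lambda$ by its value at the next multiple of $\epsilon/R$ lowers the guarantee by at most $\epsilon$. Since $F_\lambda(U)\ge-\|\Pi\|$, nothing is lost by using $U$ itself for $\lambda\ge2\|\Pi\|/R$. Thus $O(1/\epsilon)$ layers give $G(R)$ to within $\epsilon$.

\begin{theorem}[Lower bound]
\label{theorem lower}
In the setting of Section \ref{section model}, $P^*(R)\ge G(R)$ for all $R>0$.
\end{theorem}

The proof takes the rest of this section. It keeps an account of secret bits, as in \cite{Gossner2007}, and lets a backlog set a Lagrange multiplier, as in queueing control \cite{Neely2010}. The difference is that the backlog appears only in the analysis. Neither the helper nor Player A knows it.

\subsection{The code}

Fix a layering with guarantee $P$. We may add $U$ as its last layer. We may also add a constant first layer, used only at $\lambda=0$, because $f_0$ is concave. This gives layers $V_0,\ldots,V_m$, with $V_0$ constant and $V_m=U$, and numbers $0=\lambda_0\le\cdots\le\lambda_m=\lambda_{m+1}=\Lambda$. By continuity in $\lambda$,
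\begin{equation}
\label{eq valid}
\lambda R+F_\lambda(V_i)\ge P\qquad\text{for }\lambda\in[\lambda_i,\lambda_{i+1}].
\end{equation}

Fix $\delta>0$, rates $R_i>I(V_i;S|V_{i-1})$ with $\sum_{i=1}^m R_i=R+\delta$, and an integer $\gamma>R+\delta$. Given a large integer $T$, define delays $D_i$ and thresholds $\kappa_i$ for $i=m,\ldots,1$, and a number of blocks $N$, by
\[
D_m=0,\qquad \kappa_i=\gamma(D_i+2)+1+T,\qquad D_{i-1}=T(\kappa_i+T+1),\qquad N=T(\kappa_1+T).
\]
Each block has $\ell$ iterations. Below, constants in $O(\cdot)$ do not depend on $T$, $\ell$, or Player B's strategy, and $o(\cdot)$ refers to $\ell\to\infty$ with $T$ fixed.

The message is a list of indices $M_{s,i}$, for rounds $s=1-D_1,\ldots,N$ and layers $i=1,\ldots,m$, in lexicographic order. The index $M_{s,i}$ has $\lceil\ell R_i\rceil$ bits. A round therefore has $r$ bits, where $\ell R\le r\le\gamma\ell$ for large $\ell$. Let $Z_{j,i}$ be the prefix of the message that ends with $M_{j-D_i,i}$. Let $Z_{j,0}$ be empty, and write $Z_j=Z_{j,m}$. Each $Z_{j,i-1}$ is a prefix of $Z_{j,i}$.

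For each block $j$, layer $i$, and value $z$ of $Z_{j,i}$, draw a codeword $v_{j,i}(z)$ of length $\ell$. Its symbols are drawn independently from $p_{V_i|V_{i-1}}$, given the layer $i-1$ codeword of the corresponding prefix of $z$. In block $j$, Player A passes $v_{j,m}(Z_j)$ through the memoryless channel $p_{A|U}$.

In the \emph{ideal distribution}, the message is uniform and the states of block $j$ are obtained by passing $v_{j,m}(Z_j)$ through $p_{S|U}$. The helper uses the likelihood encoder of \cite{Cuff2013}: he draws $M$ from its ideal conditional distribution given $S^n$, or arbitrarily if this is undefined. For every strategy of Player B, the total variation between the real and ideal plays then equals that between the two distributions of $S^n$.

We bound it with the conditional form of Wyner's soft covering lemma \cite{Wyner1975}, \cite[Section VII]{Cuff2013}. Let $W$ be a function of $V$, draw $W^\ell$ i.i.d., and then draw at least $2^{\ell R'}$ codewords independently through $p_{V|W}$. If $R'>I(V;S|W)$, the output of $p_{S|V}$ for a uniformly chosen codeword is within expected total variation $o(1)$ of $\prod_t p_{S|W}(\cdot|W_t)$.

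Let $Q_k$ be the distribution of $S^n$ when only the first $k$ indices are drawn, and each block is generated from the finest of its codewords that they determine, through the corresponding $p_{S|V_i}$. Then $Q_0$ is i.i.d. and the last $Q_k$ is ideal. Given the first $k-1$ indices, the $k$th index refines at most one block, by one layer, exactly as in the lemma. The number of indices does not depend on $\ell$. By the triangle inequality, the real and ideal plays are within total variation $o(1)$ on average over codebooks. From now on we work with the ideal distribution.

\subsection{A genie}

Fix a deterministic strategy for Player B. We introduce a genie whose announcements the strategy ignores. Posterior probabilities are conditioned on all observations and announcements so far. A prefix of the message is \emph{disclosed} if the genie has revealed or confirmed it or a longer prefix. During block $j$, the \emph{level} is the largest $i$ for which $Z_{j,i}$ is disclosed, and the \emph{backlog} is minus the logarithm of the posterior probability of the true $Z_j$. Let $K_j$ be the backlog at the start of block $j$. The genie follows three rules.
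\begin{enumerate}
\item At the start of block $j$, announce $k_j=\min\{\lfloor K_j/\ell\rfloor,\kappa_1+T\}$.
\item If $k_j\le\kappa_i+T$ for some $i\ge2$ such that $Z_{j,i-1}$ is not disclosed, reveal $Z_j$ and redefine $k_j=0$. We call this a reset of type $i$.
\item Before each iteration, as long as the level $i$ is less than $m$ and some value of $Z_{j,i+1}$ has posterior probability at least $\ell^{-2}$, announce whether the first such value is the true one.
\end{enumerate}

Let $\rho_t$ be the posterior of the current codeword symbol $U_t$ after these announcements. Put
\[
\iota_t=\log\frac{\Pr(O_t(E_t)\mid U_t,E_t)}{\Pr(O_t(E_t)\mid\text{earlier observations and announcements})}.
\]
By Bayes' rule, iteration $t$ lowers the backlog by $\iota_t$, and the conditional mean of $\iota_t$ is $I_{\rho_t}(U;O(E_t))$. An announcement is determined by $Z_j$ and the past, so it lowers the backlog by minus the logarithm of its probability. A new round raises the backlog by $r$, and we add this amount after the last block too. Hence
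\begin{equation}
\label{eq backlog}
K_{j+1}=K_j^++\Delta_j-\Gamma_j,\qquad \Delta_j=r-\sum_{t\in\text{block }j}\iota_t .
\end{equation}
Without a reset, $K_j^+=K_j$ and $\Gamma_j\ge0$ is the total effect of the announcements in block $j$. With a reset, $K_j^+=\Gamma_j=0$.

Each $\iota_t$ is a difference of two log-probabilities on a fixed finite alphabet, so it has a bounded second moment. Rule 1 contributes at most $\log(\kappa_1+T+1)$ to $\E\Gamma_j$. A question under rule 3 with success probability $p\ge\ell^{-2}$ contributes the binary entropy $h(p)\le p\log(e\ell^2)$. The expected sum of these $p$ is the expected number of successes, which is at most $m$ per block. Therefore
\begin{equation}
\label{eq moments}
\E\Delta_j^2=O(\ell^2),\qquad \E\Gamma_j=o(\ell).
\end{equation}

\subsection{Choosing the codebook}

We claim that, with probability $1-o(1)$ over codebooks, the following holds for all strategies and all plays. If the level at iteration $t$ is $i$, and $V_{i,t}$ is the current symbol of the true layer $i$ codeword, then
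\begin{equation}
\label{eq belief}
\max_u\big|\rho_t(u)-p_{U|V_i}(u|V_{i,t})\big|\le\ell^{-1/4}.
\end{equation}

To see this, fix an iteration $t$ of block $j$, a value of $Z_j$, and the sensor sets and observations before $t$. There are at most $2^{C\ell}$ such scenarios, where $C$ depends on $T$ but not on $\ell$. A scenario and the codebook symbols for iterations before $t$ determine the announcements, the level $i$, and the posterior of $Z_j$. The strategy plays no part, since its choices cancel in Bayes' rule.

For $i=m$ the claim is trivial. Otherwise, condition on those earlier symbols and on the symbols for iteration $t$ in layers up to $i$. Write $\rho_t=\sum_z w(z)\rho^z$, where $w$ is the posterior of $Z_{j,i+1}$ and $\rho^z$ is the posterior of $U_t$ given $Z_{j,i+1}=z$. Different $z$ involve disjoint sets of the remaining symbols. The $\rho^z$ are therefore independent, each with mean $p_{U|V_i}(\cdot|V_{i,t})$. Rule 3 ensures that $\sum_z w(z)^2\le\ell^{-2}$. By Hoeffding's inequality, (\ref{eq belief}) fails with probability at most $2|\mathcal{U}|\exp(-2\ell^{3/2})$. A union bound over scenarios proves the claim.

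Next, let $\xi$ be the largest deviation between the number of occurrences of a symbol $u$ among the first $t$ symbols of $v_{j,m}(Z_j)$ and $t\,p_U(u)$, over all $u$, $t$, and $j$. Averaged over codebooks, each of these codewords is i.i.d., so Doob's maximal inequality gives $\E\xi=o(\ell)$.

By Markov's inequality we can now fix, for each large $\ell$, one codebook that satisfies (\ref{eq belief}), has $\E\xi=o(\ell)$, and keeps the real and ideal plays within total variation $o(1)$.

\subsection{The backlog determines the multiplier}

Let $L:[0,\infty)\to[0,\Lambda]$ be the continuous function that falls linearly from $\lambda_i$ to $\lambda_{i-1}$ on $[\kappa_i,\kappa_i+T]$, for each $i$, and is constant outside these disjoint intervals. It is $(\Lambda/T)$-Lipschitz and vanishes from $\kappa_1+T$ on. We claim that, except with probability $O(1/T)+o(1)$,
\begin{equation}
\label{eq match}
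L(k_j)\in[\lambda_i,\lambda_{i+1}]\quad\text{for every level }i\text{ that occurs in block }j.
\end{equation}

The upper limit is trivial for $i\ge m-1$. If a level $i\le m-2$ occurs, then there was no reset and $Z_{j,i+1}$ was not disclosed. Rule 2 gives $k_j>\kappa_{i+2}+T$, so $L(k_j)\le\lambda_{i+1}$.

The lower limit can fail only if $i\ge1$, $k_j\ge\kappa_i$, and $Z_{j,i}$ is disclosed by the end of the block. In that case at most $2^{r(D_i+1)}$ values of $Z_j$ remain possible. Those with posterior probability below $2^{-r(D_i+1)-\ell}$ have total probability at most $2^{-\ell}$. Unless the true value is among them,
\[
K_{j+1}\le r(D_i+2)+\ell\le(\kappa_i-T)\ell\le K_j^+-T\ell .
\]
By (\ref{eq backlog}) this requires $|\Delta_j|+\Gamma_j\ge T\ell$. Markov's inequality and (\ref{eq moments}) finish the claim.

\subsection{The payoff}

Let $X_j$ be the total payoff in block $j$, including prices, and write $\lambda=L(k_j)$. By (\ref{eq f}), the conditional mean of $\Pi(A_t,B_t,S_t)+c(E_t)-\lambda\iota_t$ is at least $f_\lambda(\rho_t)$. By (\ref{eq belief}) and uniform continuity, at level $i$ this is at least $f_\lambda(p_{U|V_i}(\cdot|V_{i,t}))-o(1)$.

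The level never falls within a block, so the iterations at level $i$ form an interval. The sum of $f_\lambda(p_{U|V_i}(\cdot|V_{i,t}))$ over that interval is its length times $F_\lambda(V_i)$, up to $O(\xi)$. Combining (\ref{eq valid}), (\ref{eq match}), and $r\ge\ell R$, we obtain
\begin{equation}
\label{eq block}
\E\big[X_j+L(k_j)\Delta_j\big]\ge\ell\big(P-O(1/T)-o(1)\big).
\end{equation}

It remains to show that the terms $L(k_j)\Delta_j$ add up to little. Let $\Phi(K)=\int_0^K L(y/\ell)\,dy$. From (\ref{eq backlog}) and the Lipschitz property of $L$,
\[
L(k_j)\Delta_j\le\Phi(K_{j+1})-\Phi(K_j^+)+\Lambda\Gamma_j+\frac{\Lambda}{T}\Big(|\Delta_j|+\frac{\Delta_j^2}{\ell}\Big).
\]
By (\ref{eq moments}), the last two terms have mean $O(\ell/T)+o(\ell)$. The differences of $\Phi$ telescope except at resets. Their sum is thus at most $\max\Phi$ plus the sum of $\Phi(K_j)$ over resets. We have $\max\Phi\le\Lambda(\kappa_1+T)\ell=\Lambda N\ell/T$.

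A reset of type $i$ has $\Phi(K_j)\le\Lambda(\kappa_i+T+1)\ell=\Lambda D_{i-1}\ell/T$. It also discloses $Z_{j',i-1}$ for all $j'\le j+D_{i-1}$, so there are at most $1+N/D_{i-1}$ resets of this type. All resets together contribute $O(N\ell/T)$.

Summing (\ref{eq block}) over blocks shows that the average payoff is at least $P-O(1/T)-o(1)$ against every strategy. The same holds in the real play. The rate is at most $(1+1/T)(R+\delta)+o(1)$, and we bring it down to $R$ by appending a small fraction of iterations with a fixed mixed action. Letting $\ell\to\infty$, then $T\to\infty$, then $\delta\to0$ proves Theorem \ref{theorem lower}. \hfill$\blacksquare$

\section{The Search for Layers in an Arbitrary Code}
\label{section converse}

An arbitrary code has no visible layers. We can probe it with an opponent who values information at $\lambda$ per bit and take his knowledge as $V_\lambda$. Unfortunately, opponents with different $\lambda$ buy different readings, so their knowledge is not nested. We force it to be nested by making each opponent also buy whatever the less eager ones would buy. If the values of $\lambda$ are spaced geometrically, the extra expense is a constant multiple. A random offset in the spacing reduces the constant to $e$. This last device comes from online bidding and incremental approximation \cite{Chrobak2008}.

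\begin{theorem}[Upper bound]
\label{theorem upper}
In the setting of Section \ref{section model}, $P^*(R)\le G(eR)$ for all $R>0$.
\end{theorem}

\emph{Proof.} Fix a code of length $n$, rate $R$, and value $P$. The distribution of $(M,S^n,A^n,Y^n)$ does not depend on Player B, so we can run many opponents on the same play.

Given numbers $0<\mu_1<\mu_2<\cdots$, define opponents $k=1,2,\ldots$ by induction on time. Let $H_{k,t}$ be the observations of opponent $k$ before iteration $t$. When $H_{k,t}=h$, let $E^*_{k,t}$ be the first set of sensors that minimizes
\[
c(E)-\mu_k I(M;O_t(E)\mid H_{k,t}=h).
\]
Opponent $k$ buys $E^*_{1,t}\cup\cdots\cup E^*_{k,t}$ and makes the move that minimizes the conditional mean of $\Pi$. By induction $H_{k-1,t}$ is a function of $H_{k,t}$, so this is a legitimate strategy. Let $g_k$ be the time average of $\E\Pi$ that he achieves, and let
\[
C_k=\frac1n\sum_t\E\,c(E^*_{k,t}),\qquad J_k=\frac1n\sum_t I\big(M;O_t(E^*_{k,t})\mid H_{k,t}\big).
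\]
The chain rule gives $nJ_k\le I(M;H_{k,n+1})\le nR$. Comparing $E^*_{k,t}$ with the empty set gives $C_k\le\mu_kJ_k\le\mu_kR$. A union costs no more than its parts, and the code has value $P$, so
\[
g_k+C_1+\cdots+C_k\ge P.
\]

Let $\tau$ be uniform on $\{1,\ldots,n\}$ and independent of the play. Set $(S,A)=(S_\tau,A_\tau)$ and $U=(\tau,M,S^{\tau-1},Y^{\tau-1})$. Player A uses fresh randomness, so $S_t$, $A_t$, and $Y^{t-1}$ are conditionally independent given $(M,S^{t-1})$. Hence $U$ is a description, and $I(U;S)=I(M;S^n)/n\le R$. For the same reason, the mutual information in (\ref{eq f}) under the belief given $\tau=t$ and $H_{k,t}=h$ equals $I(M;O_t(E)\mid H_{k,t}=h)$.

Write $W_k=(\tau,H_{k,\tau})$, which is a function of $U$. For $\lambda\le\mu_k$, any price $c\ge0$ and information $I$ satisfy $c-\lambda I\ge(\lambda/\mu_k)(c-\mu_kI)$. Therefore
\begin{align}
F_\lambda(W_k)&\ge g_k+\frac{\lambda}{\mu_k}C_k-\lambda J_k\nonumber\\
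&\ge P-\sum_{i<k}C_i-\Big(1-\frac{\lambda}{\mu_k}\Big)C_k-\lambda R\nonumber\\
&\ge P-R(\mu_1+\cdots+\mu_k).
\label{eq spies}
\end{align}

Now fix $\epsilon>0$ and an integer $N$. Let $\theta$ be uniform on $\{0,1/N,\ldots,(N-1)/N\}$ and independent of everything else, adjoin it to $U$, and take $\mu_k=\epsilon e^{k-1+\theta}$. Let $k(\lambda)$ be the least $k$ with $\mu_k\ge\lambda$. With $\Lambda=2\|\Pi\|/R$, define
\[
V_\lambda=(\theta,W_{k(\lambda)})\quad\text{for }\lambda\le\Lambda,\qquad V_\lambda=U\quad\text{for }\lambda>\Lambda.
\]
This is a layering. As $\theta$ varies, $\mu_{k(\lambda)}$ runs through the $N$ smallest numbers $\epsilon e^{i/N}$, $i\ge0$, that are at least $\lambda$. The least of them is at most $\epsilon+\lambda e^{1/N}$, so
\[
\E\,\mu_{k(\lambda)}\le(\epsilon+\lambda e^{1/N})\int_0^1e^y\,dy=(e-1)(\epsilon+\lambda e^{1/N}).
\]
Also $\mu_1+\cdots+\mu_k\le\mu_k\,e/(e-1)$. Averaging (\ref{eq spies}) over $\theta$ gives, for $\lambda\le\Lambda$,
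\[
\lambda eR+F_\lambda(V_\lambda)\ge P-eR\epsilon-eR\Lambda(e^{1/N}-1).
\]
For $\lambda>\Lambda$ the left side is at least $\|\Pi\|\ge P$. Letting $\epsilon\to0$ and $N\to\infty$ shows that $G(eR)\ge P$. \hfill$\blacksquare$

The factor $e$ pays only for nesting. If all sensors are free, for instance, a single opponent who uses them all supplies one layer that works for every $\lambda$ at rate $R$, and then $P^*=G$.

\section{When the Transition Must Be Smooth}
\label{section exact}

In this section there is no state, $\mathcal{X}$ consists of the pure actions, and there is one sensor, with price $c$. Then (\ref{eq f}) depends only on the distribution $p$ of $A$:
\[
f_\lambda(p)=g(p)-\big(\lambda I(p)-c\big)^+ .
\]
Here $g(p)=\min_b\E_p\Pi(A,b)$, and $I(p)$ is the mutual information across the sensor. Both are concave. We write $\cav f_\lambda$ for the least concave majorant of $f_\lambda$, which is the largest mean of $f_\lambda$ over all ways of splitting $p$ into beliefs \cite{Aumann1995}.

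Apply (\ref{eq spies}) with a single opponent and $\mu_1=\lambda$. The distribution of $A_\tau$ does not depend on $\lambda$, so
\begin{equation}
\label{eq cav}
P^*(R)\le\max_p\ \inf_{\lambda\ge0}\ \big[\lambda R+\cav f_\lambda(p)\big].
\end{equation}
Suppose that, for a maximizing $p$, the optimal splittings for different $\lambda$ can be arranged in a martingale. Sampling it on a fine grid of $\lambda$, as described after (\ref{eq G}), shows that $G(R)$ reaches the right side of (\ref{eq cav}). This condition resembles successive refinability \cite{Equitz1991}. It holds automatically in the next two cases.

For the guessing game, let $p_q=(q,\ldots,q,1-kq,0,\ldots,0)$ with $k=\lfloor1/q\rfloor$ entries equal to $q$. This distribution has the least entropy among those whose largest probability is $q$ \cite{Feder1994}.

\begin{theorem}[Exact values]
\label{theorem exact}
Assume that there is no state, that Player A has no private randomness, and that there is one sensor, with price $c$. Let $R>0$.
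\begin{enumerate}
\item If Player A has two actions, then for any payoff and any sensor,
\[
P^*(R)=G(R)=\max_{0\le p\le1}\ \inf_{\lambda\ge0}\ \big[\lambda R+\cav f_\lambda(p)\big].
\]
\item In the guessing game of Section \ref{section example},
\[
P^*(R)=G(R)=\inf_{\lambda\ge0}\ \max_{1/d\le q\le1}\ \Big[\lambda R+1-q-\big(\lambda H(p_q)-c\big)^+\Big].
\]
\end{enumerate}
\end{theorem}

\emph{Proof.} For the first part, let $\mathcal{C}_\lambda$ be the set where $f_\lambda=\cav f_\lambda$. It is closed and contains 0 and 1. We show that it shrinks as $\lambda$ grows. Let $\lambda<\lambda'$ and $p\in\mathcal{C}_{\lambda'}$. If $\lambda I(p)\le c$, then $g$ is a concave majorant of $f_\lambda$ that touches it at $p$. If $\lambda I(p)>c$, then $\cav f_{\lambda'}+(\lambda'-\lambda)I$ is such a majorant. Either way $p\in\mathcal{C}_\lambda$.

On an interval, $\cav f_\lambda(p)$ is attained by splitting $p$ into the nearest points of $\mathcal{C}_\lambda$ on its two sides. These points move outward as $\lambda$ grows. Each of them can therefore be split into the next pair, which gives the required martingale.

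For the second part, write $\phi_\lambda(q)=1-q-(\lambda H(p_q)-c)^+$. Every distribution with largest probability $q$ is majorized by $p_q$, so $\max f_\lambda=\max\phi_\lambda$. The upper bound now follows from (\ref{eq cav}).

If $q<q'$, then $p_q$ is majorized by $p_{q'}$. Thus $H(p_q)$ is nonincreasing in $q$, and $\phi_{\lambda'}-\phi_\lambda$ is nondecreasing in $q$ for $\lambda<\lambda'$. It follows that the largest maximizer $q_\lambda$ of $\phi_\lambda$ is nondecreasing in $\lambda$. Majorization also means that $p_q$ is an average of permutations of $p_{q'}$ \cite{Marshall1979}. Starting from the uniform distribution, we can therefore build a martingale whose value at each $\lambda$ of a grid is a permutation of $p_{q_\lambda}$. \hfill$\blacksquare$

The last line of Table \ref{table guessing} follows. Let $R=1/c$. If $\lambda\log d\le c$, choose $q=1/d$, and the bracket is at least $1-1/d$. Otherwise choose $q$ with $\lambda H(p_q)=c$. Then $\lambda R=1/H(p_q)\ge1/\log\lceil1/q\rceil\ge q$, and the bracket is at least 1.

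Finally we return to the question in \cite{Cuff2009} of how many layers are needed. For the expression (\ref{eq G}), no fixed number comes within a constant factor of the optimal rate in all games. Even in matching pennies, which is the guessing game with $d=2$, the supremum may be reached only in the limit of infinitely many layers.

\begin{proposition}
\label{proposition layers}
Consider the guessing game with price $c>0$.
\begin{enumerate}
\item Fix $R>0$ and $m$. The guarantees of layerings with at most $m$ layers stay bounded away from 1 as $d\to\infty$, although $P^*(1/c)=1-1/d$.
\item If $d=2$ and $R>0$ is small enough, every layering has a guarantee strictly less than $P^*(R)$.
\end{enumerate}
\end{proposition}

\emph{Proof.} Suppose that the guarantee is at least $1-\epsilon$, where $\epsilon\to0$ along a sequence of $d$. For layer $V_i$, let $q_i=\E\max_a p_{A|V_i}(a|V_i)$. Jensen's inequality gives $H(A|V_i)\ge\log(1/q_i)$. Hence every $\lambda$ in the closure of the interval of this layer satisfies
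\[
q_i\le\lambda R+\epsilon,\qquad \lambda\big(\log(1/q_i)-R\big)\le c+\epsilon .
\]
If the left end of the interval tends to 0, the first inequality gives $q_i\to0$. The second then shows that the right end tends to 0. By induction this applies to all the intervals, which is impossible because the last one is unbounded.

For the second part, let $p=1-q\in[0,1/2]$ and $\psi_\lambda(p)=p-(\lambda h(p)-c)^+$. Let $\lambda^*$ attain the infimum in Theorem \ref{theorem exact}. The quantity $\max\psi_\lambda$ is positive and decreases to 0 as $\lambda\to\infty$. So $P^*(R)\to0$ and $\lambda^*\to\infty$ as $R\to0$. Take $R$ small enough that $\lambda^*>c+1/2$, and define $p^*$ by $\lambda^*h(p^*)=c$. The function $\psi_{\lambda^*}$ increases up to $p^*$, is convex beyond it, and is negative at $1/2$. Its only maximizer is therefore $p^*$, and $P^*(R)=\lambda^*R+p^*$.

A layering uses finitely many values of $p$. Take $\lambda$ slightly below $\lambda^*$. Each value $p\ne p^*$ gives $\lambda R+\psi_\lambda(p)<P^*(R)$ by continuity, while $p^*$ gives $\lambda R+p^*<P^*(R)$. The guarantee is at most the largest of these numbers. \hfill$\blacksquare$

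\section{Summary}

We have considered a helper who must commit to a message before knowing how hard the opponent will work to learn it. Reading one message stream at many delays lets the opponent's backlog select the layer that he sees. Every layer is then protected by the full rate, and no feedback is needed. For all finite games and additively priced sensors, no code achieves a better payoff with $1/e$ of the rate. Without a state or private randomness, the construction is exactly optimal for two-action games with one sensor and for the guessing game.

Three limits remain. The general result leaves a factor of $e$ in the rate. The upper bound assumes that Player A's mixed action depends only on the message and the past states, and not on earlier moves of either player. An opponent who knows future states is outside the model.

\end{document}
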